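\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\mathsf{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{The Time Complexity of I/O-Efficient Attention, or \\ What Does Flash Attention Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention on $N$ tokens with head dimension $d$ can be accelerated in two ways.
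Fast rectangular matrix multiplication lowers the running time from $N^2d$ to $N^2d^{o(1)}$ when $N\ge d^2$.
FlashAttention lowers the I/O complexity to $O(N^2d^2/M)$, which is below $N^2$ once the cache size $M$ is a large enough multiple of $d^2$.
Saha and Ye proved that this I/O bound is optimal among algorithms that compute the entries of $QK^T$, even with fast matrix multiplication.
{\it Can a single algorithm obtain both savings?}

For the same class of algorithms, in real arithmetic, we show that it cannot unless $M\ge d^{4-o(1)}$.
Any algorithm making at most $(1-\eps)N^2$ I/Os must spend as much time per entry of $QK^T$ as a $\sqrt M\times d\times\sqrt M$ matrix product does, however long the sequence is.
FlashAttention with fast multiplication inside its tiles matches this bound while keeping its optimal I/O complexity.
With the recently determined exponent $\omega=9/4$, the tradeoff has a jump: for $M=\Theta(d^2)$ and long sequences, $O(N^2)$ I/Os allow time $O(N^2d^{0.01})$, whereas $0.99N^2$ I/Os force time $\Omega(N^2d^{1/4})$.
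The proof shows that decompressing entries of a matrix product is as hard as multiplying matrices, no matter how they were compressed.
It also determines, up to lower order factors, the number of multiplications needed to multiply matrices in bounded space.
\end{abstract}

\section{Introduction}

The attention mechanism \cite{Vas17} maps matrices $Q,K,V\in\R^{N\times d}$ to $\mathrm{softmax}(QK^T)V$.
Its cost comes from the $N^2$ entries of $QK^T$, called the \emph{scores}.
FlashAttention \cite{DFERR22} creates and consumes the scores inside a cache of size $M$, and moves only $O(N^2d^2/M)$ words between the cache and slow memory.
Saha and Ye \cite{SY24} showed that for $M\ge d^2$ no algorithm that computes the scores can do better.
In particular, fast matrix multiplication saves no I/O in this regime.

Fast matrix multiplication does save time.
Multiplying an $n\times d$ matrix by a $d\times n$ matrix takes only $d^{o(1)}$ operations per entry once $n\ge d^2$.
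It is therefore natural to ask for an algorithm that is optimal in both respects.
The obvious attempt runs a fast algorithm on blocks of $QK^T$ that fit in the cache.
These have side $\sqrt M$, so the attempt succeeds when $M\ge d^4$.
For smaller caches there appears to be room for something better.
FlashAttention holds $M/d$ queries at a time, which can be far more than $\sqrt M$.
Moreover, a budget of $N^2/2$ I/Os is enough to bring in a great many precomputed products, and recent data structures \cite{AV26,ANV26} show that subquadratically many such products can make every individual score polynomially cheaper than an inner product.

We prove that the obvious attempt is optimal.
An algorithm that stays a constant fraction below $N^2$ I/Os gains nothing, in the exponent of its running time, from matrix products larger than its cache.
Equivalently, for algorithms faster than the obvious one, the I/O lower bound of \cite{SY24} rises from $\Omega(N^2d^2/M)$ to $(1-o(1))N^2$.

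\subsection{Related Work}

The closest work is \cite{SY24}.
Following \cite{HK81,PS14}, it cuts an execution into epochs and views the cache as a message from which the scores of an epoch are recovered.
It bounds the \emph{length} of this message.
We keep that viewpoint and bound the \emph{time needed to decode} the message.
Later I/O bounds treat the backward pass \cite{LLS24}, second derivatives \cite{GCL26} and approximate attention \cite{PSZ26}.
For $M\ge d^2$ we know of no earlier time lower bound, under any I/O budget, beyond the rank of the whole product $QK^T$, which is $N^2d^{o(1)}$ for $N\ge d^2$.

I/O lower bounds for fast matrix multiplication \cite{BDHS12,BDHLS12,SHS15,BD17} concern schedules of a given recursive algorithm.
Time-space tradeoffs \cite{Gri76,Abr91} apply to general algorithms and give time $\Omega(N^3/\sqrt M)$ for square matrices, by counting accesses to the input.
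Such counting cannot give our bound, which concerns algorithms that access memory fewer than $N^2$ times.

We use two ideas from algebraic complexity.
Reading a bilinear algorithm off the second order terms of a general computation is due to Strassen \cite{Str73}; Saha, Xu, Ye and Yu \cite{SXYY26} extended it to exponentials and logarithms in their lower bounds for transformers.
Extracting a full matrix product from powers of a partial one is due to Sch\"onhage \cite{Sch81}; Lemmas~\ref{lem:rectangle} and~\ref{lem:rank} are a version of this for arbitrary subspaces of outputs.
All numerical exponents below come from the recent work quoted in Section~\ref{sec:rank}.

\subsection{Our Contributions}

We consider exact algorithms on real inputs, with arithmetic, exponentials and unrestricted branching (Section~\ref{sec:model}).
As in \cite{SY24}, every score must appear in the cache at some point, but need not be written to memory.
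Let $\omega(\gamma)$ be the exponent of multiplying an $n\times n^\gamma$ matrix by an $n^\gamma\times n$ matrix, and put
\begin{equation*}
\tau(d,M)=M^{\omega(\gamma)/2-1},\qquad\text{where }\gamma=\frac{2\log d}{\log M}.
\end{equation*}
This is the asymptotic cost per entry of a $\sqrt M\times d\times\sqrt M$ product.
Our main result is the following.

\begin{restatable*}{theorem}{mainLB}\label{thm:main}
Let $0<\eps\le1$ and $2\le M\le\eps^2N^2/18$.
Any algorithm that computes the scores with at most $(1-\eps)N^2$ I/Os performs at least
\begin{equation*}
\frac{\eps^2}{72}\,N^2\,\tau(d,M)
\end{equation*}
nonlinear operations.
This holds even if stores, and loads of input entries, are not counted as I/Os.
\end{restatable*}

Two upper bounds, both obtained by standard tiling, show that the theorem is tight.
The first matches its running time with the I/O complexity of FlashAttention.

\begin{restatable*}{theorem}{flashUB}\label{thm:flash}
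Let $\eta>0$ and $72d^2\le M\le Nd$.
Attention can be computed with at most $36N^2d^2/M$ I/Os in time $O_\eta(N^2\,\tau(d,M)\,M^\eta)$.
\end{restatable*}

The second shows that the budget $(1-\eps)N^2$ cannot be raised to $O(N^2)$.

\begin{restatable*}{theorem}{fastUB}\label{thm:fast}
Let $\eta>0$, $M\ge72d^2$ and $N\ge d^6$.
Attention can be computed with $O_\eta(N^2)$ I/Os in time $O_\eta(N^2d^\eta)$.
\end{restatable*}

So the optimal time is essentially constant as the I/O budget grows from $36N^2d^2/M$ to $0.99N^2$, and it falls to almost $N^2$ within one further constant factor.
The known values of $\omega(\gamma)$ give the height of this step.
For $\mu>0$ let $e(\mu)=\mu\,(\omega(2/\mu)/2-1)$.

\begin{restatable*}{corollary}{threshold}\label{cor:threshold}
Fix $\mu\ge2$, and let $M=\lceil72d^\mu\rceil$, $N\ge M/d$ and $d\to\infty$.
Among attention algorithms that compute the scores and make at most $N^2/2$ I/Os, the optimal time is $N^2d^{e(\mu)+o(1)}$.
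Here $e(2)=1/4$, and $e(\mu)>0$ if and only if $\mu<4$.
For $2\le\mu\le4$,
\begin{equation*}
(3-\mu)/4\le e(\mu)\le(1-\mu/4)^2 .
\end{equation*}
\end{restatable*}

The lower bound has three steps.
First, an algorithm with $(1-\eps)N^2$ I/Os has many epochs in which the number of scores produced exceeds the number of words received by $M$ (Lemma~\ref{lem:epochs}).
Second, in such an epoch there are $M$ independent linear combinations of scores in which the received words cancel to first order.
The epoch must compute these bilinear forms from scratch, whatever it received (Lemma~\ref{lem:decoder}).
Third, any $M$ independent combinations of scores are asymptotically as hard as a square block of $M$ scores (Lemma~\ref{lem:rank}).

The optimality of tiling is not only a statement about exponents.
Call a pair $(a,b)$ of positive integers a \emph{tile} if $ad$, $bd$ and $ab$ are all at most $M/16$.
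Let $\rho(d,M)$ be the minimum over tiles of $\rk(a,d,b)/(ab)$, where $\rk(a,d,b)$ is the rank of $a\times d\times b$ matrix multiplication.
The next theorem is tight up to a constant factor when $M=\Theta(d^2)$.

\begin{restatable*}{theorem}{tileLB}\label{thm:tile}
Let $0<\eps\le1/2$ and $72d^2\le M\le\min(Nd,\eps^2N^2/18)$.
Any algorithm that computes the scores with at most $(1-\eps)N^2$ I/Os performs $\Omega_\eps\big(N^2\rho(d,M)/\log(M/d^2)\big)$ nonlinear operations.
Attention can be computed with $36N^2d^2/M$ I/Os and $O(N^2\rho(d,M))$ nonlinear operations.
\end{restatable*}

Finally, Theorem~\ref{thm:main} also applies to small caches.
There it determines the number of multiplications needed to multiply matrices in bounded space (Theorem~\ref{thm:space}).
For $N\times N$ matrices and space $M=N^\mu$ with $1<\mu<2$, the resulting bound exceeds both $N^3/\sqrt M$ and $N^{9/4}$ by a polynomial factor.

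\section{Preliminaries}

We write $C[i,j]$ for an entry of a matrix $C$, $I_d$ for the $d\times d$ identity matrix, and $\otimes$ for the Kronecker product.
For a linear space $\cC$ of matrices, $X\cC Y=\{XCY:C\in\cC\}$ and $\cC\otimes I_d=\{C\otimes I_d:C\in\cC\}$.
The Kronecker product of two spaces is the span of the products of their elements.

\subsection{The Attention Mechanism}

The input is $Q,K,V\in\R^{N\times d}$.
Let $A$ be the entrywise exponential of $QK^T$.
The output is obtained from $AV$ by dividing row $i$ by the $i$-th row sum of $A$.

\subsection{The Memory Hierarchy}\label{sec:model}

The machine has a cache of $M$ cells and an unbounded slow memory.
A cell holds one real number, called a \emph{word}.
Initially the input is in slow memory and the cache is empty.
There are three kinds of instruction.
A \emph{load} copies a word into the cache and a \emph{store} copies one out; these are the I/Os.
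An \emph{operation} applies a function $\varphi$ to at most two words in the cache and writes the result to the cache.

The function $\varphi$ comes from a fixed countable family of real-analytic functions with open domains.
The family contains multiplication, division, $\exp$, and all affine functions with algebraic coefficients.
An operation is \emph{nonlinear} if $\varphi$ is not affine.
\emph{Time} is the number of instructions, and all costs are worst case.

An \emph{algorithm} is any rule that assigns to each input a finite sequence of instructions, its \emph{execution}.
The rule is not charged for, so comparisons, rounding to integers and address calculations are all permitted.
The algorithm \emph{computes the scores} if, on every input, the value of each entry of $QK^T$ is written to the cache by some instruction.
Our upper bounds use one execution for all inputs, and they compute the scores.

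\subsection{Rank and Matrix Multiplication Exponents}\label{sec:rank}

The \emph{rank} $\rk(\cX)$ of a space $\cX$ of real matrices is the least number of rank one matrices whose span contains $\cX$.
It does not increase on passing to a subspace, and
\begin{equation}\label{eq:rankrules}
\rk(X\cX Y)\le\rk(\cX),\qquad\rk(\cX\otimes\cY)\le\rk(\cX)\,\rk(\cY).
\end{equation}
The number $\rk(a,d,b)=\rk(\R^{a\times b}\otimes I_d)$ is the least number of products in a bilinear algorithm for multiplying an $a\times d$ matrix by a $d\times b$ matrix.
It is at least $ab$, and it is monotone and symmetric in its three arguments \cite{BCS97}.
The coefficients of such an algorithm can be taken to be real algebraic numbers.

Define $\omega(\gamma)=\inf\{t:\rk(n,\lceil n^\gamma\rceil,n)=O(n^t)\}$ for $\gamma\ge0$.
This function is nondecreasing, $1$-Lipschitz, and at least $\max(2,1+\gamma)$.
Applying one bilinear algorithm recursively shows that
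\begin{equation}\label{eq:recursion}
\rk(n,m,n)\ge n^{\omega(\gamma)}\qquad\text{for all integers }n\ge2,\ m\ge n^\gamma .
\end{equation}

We quote two recent results.
The first is used only to evaluate $\tau$ and $e$; no other argument depends on it.
Its lower bounds are quoted as reported in \cite{Lee26}.

\begin{theorem}[\cite{Ope26a,Ope26b,Uzn26,VW26}]\label{thm:omega}
In characteristic zero:
\begin{enumerate}[(i),nosep]
\item $\omega(1)=9/4$ \cite{Ope26a,Ope26b};
\item $\omega(\gamma)=2$ for $\gamma\le1/2$, and $\omega(\gamma)\le1+\gamma+1/(4\gamma)$ for $\gamma\ge1/2$ \cite[Corollary 1.2]{Uzn26};
\item $\omega(\gamma)>2$ for $\gamma>1/2$ \cite[Corollary 2]{VW26}.
\end{enumerate}
\end{theorem}

By symmetry and \eqref{eq:rankrules}, $\rk(n^2m,n^2m,n^2m)\le\rk(n,m,n)^3$.
So (i) gives $\omega(\gamma)\ge3(2+\gamma)/4$, and hence
\begin{equation}\label{eq:explicit}
\tau(d,M)\ge(d^3/M)^{1/4},\qquad e(\mu)\ge(3-\mu)/4 .
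\end{equation}

The second result is used only for Theorem~\ref{thm:fast}.

\begin{theorem}[Theorem 1.1 of \cite{Lee26}, with exponent $1/6$]\label{thm:lee}
There is a constant $c_0$ such that $\rk(v^6,v,v^6)\le c_0v^{12}$ for every positive integer $v$.
\end{theorem}

\section{Time and I/O Complexity of Tiling}

In this section we give the algorithms on the two sides of the threshold.

\subsection{Fewer than \texorpdfstring{$N^2$}{N\^{}2} I/Os}

\flashUB

\paragraph{High Level Overview}
Algorithm~\ref{alg:flash} is FlashAttention with the loop order of \cite{Dao23}.
It keeps about $M/d$ queries in the cache and streams the keys and values past them.
The arithmetic is organized in tiles, and each tile is handled by a fast multiplication routine.
The last block of a loop may be short, in which case the routine pads its operands with zeros.

\begin{algorithm}[ht]
\caption{Attention with tile $(a,b)$}\label{alg:flash}
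\begin{algorithmic}[1]
\State $n\gets$ the largest multiple of $a$ that is at most $M/(8d)$
\For{each block of $n$ rows of $Q$}
  \State Load the block. Give each of its rows a zero accumulator in $\R^d$ and a zero row sum.
  \For{each block $K'$ of $b$ rows of $K$, with the corresponding block $V'$ of $V$}
    \State Load $K'$ and $V'$.
    \For{each block $Q'$ of $a$ cached rows of $Q$}
      \State $A'\gets\exp(Q'K'^T)$ \label{line:scores}
      \State Add $A'V'$ to the accumulators of $Q'$, and $A'\mathbf 1$ to its row sums. \label{line:values}
    \EndFor
  \EndFor
  \State Divide each accumulator by its row sum and store the result.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Correctness and I/O Complexity of Algorithm~\ref{alg:flash}]
Every pair of a query and a key is treated exactly once, so the output is correct.
The queries, the accumulators, the row sums and the pair $K',V'$ each take at most $M/8$ cells, and $A'$ takes at most $M/16$.
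This leaves $7M/16$ cells for the multiplication routine.
Since $a\le M/(16d)$, we have $n\ge M/(16d)$.
Using $M\le Nd$, the number of I/Os is at most
\begin{equation*}
2Nd+2Nd\lceil N/n\rceil\le4Nd+32N^2d^2/M\le36N^2d^2/M .
\end{equation*}
Lines~\ref{line:scores} and~\ref{line:values} are run $\lceil N/a\rceil\lceil N/b\rceil\le4N^2/(ab)$ times.
\end{proof}

\begin{proof}[Time Complexity of Algorithm~\ref{alg:flash}]
We may assume that $1/\eta$ is an integer.
Round $\gamma\le1$ up to a multiple $\gamma'$ of $\eta$.
For each of the finitely many values of $\gamma'$, fix $u\ge2$ such that, with $v=\lceil u^{\gamma'}\rceil\le u$,
\begin{equation*}
r:=\rk(u,v,u)\le u^{\omega(\gamma')+\eta}\le u^{\omega(\gamma)+2\eta}.
\end{equation*}
Let $s=u^k$ be the largest power of $u$ that is at most $\sqrt M/8$.
Then $(s,s)$ is a tile, and we use it.
Since $v^k\ge s^\gamma\ge d/(8u)$, cutting the dimension $d$ into pieces splits each of the two products into at most $8u$ products of shape $u^k\times v^k\times u^k$ or $u^k\times u^k\times v^k$.

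We compute each of these by $k$ levels of depth-first recursion.
Keeping two operands and one result per level takes $\sum_{j\le k}3u^{2j}\le4s^2\le M/16$ cells.
As $r\ge u^2\ge uv$, the time is $O_\eta((k+1)r^k)$.
The time per score is therefore $O_\eta(s^{\omega(\gamma)-2+2\eta}\log M)=O_\eta(\tau(d,M)M^\eta\log M)$.
Replacing $\eta$ by $\eta/2$ proves Theorem~\ref{thm:flash}.
\end{proof}

\subsection{\texorpdfstring{$O(N^2)$}{O(N\^{}2)} I/Os}

\fastUB

\begin{proof}
We use a recursion of constant depth and keep its intermediate matrices in slow memory.
Fix an integer $k\ge12\max(1,1/\eta)$.
Let $v=\lceil d^{1/k}\rceil$, $u=v^6$ and $P=u^k\le64^kd^6$.
By Theorem~\ref{thm:lee}, $r:=\rk(u,v,u)\le c_0u^2$, and $u^2\le2^{12}d^{\min(1,\eta)}$.
So $3r\le M$ unless $d$ is bounded by a constant, in which case the standard algorithm suffices.

Consider a $P\times v^k\times P$ product.
At depth $j<k$ the recursion has $r^j$ subproblems.
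Each matrix of a subproblem is an array of at most $u^2$ blocks, and a block has at most $u^{2(k-j-1)}$ positions.
To form the operands of the $r$ children, we treat one position at a time: we load the words in that position of all blocks, compute $r$ linear combinations, and store them.
To combine the children's results, we load $r$ words per position and store $u^2$ linear combinations.
Each such step fits in the cache and takes $O(r)$ I/Os and $O(ru^2)$ time.
Thus depth $j$ takes $O(r^{j+1}u^{2(k-j-1)})=O(c_0^kP^2)$ I/Os, as do the $r^k$ products at the leaves.
In total the product takes $O_\eta(P^2)$ I/Os and $O_\eta(P^2d^\eta)$ time.
The same holds for the shape $P\times P\times v^k$.

Since $v^k\ge d$ and $P=O_\eta(N)$, each of $QK^T$ and $AV$ reduces to $O_\eta(N^2/P^2)$ such products.
Adding the partial results, exponentiating and normalizing take $O_\eta(N^2)$ instructions.
\end{proof}

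\section{Time Complexity of I/O-Efficient Attention}

We now prove the lower bounds.
We first reduce to a single execution.

\begin{lemma}\label{lem:generic}
Every algorithm that computes the scores has an execution with the following property.
There is an open ball $U$ of inputs on which all its instructions are defined, every word is an analytic function of the input, and every score is identically equal to a word written to the cache.
\end{lemma}

\begin{proof}
Label each input by its execution, together with a choice, for each score, of an instruction that writes its value.
There are countably many labels, so some label is carried by a set $S$ of inputs that is not Lebesgue null.
The inputs on which this sequence of instructions is defined form an open set containing $S$, and all words are analytic there.
That set is a countable union of open balls, so one such ball $U$ meets $S$ in a set that is not null.
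Two analytic functions on $U$ that agree on $S\cap U$ are identical.
\end{proof}

From now on we fix this execution and regard its words as functions on $U$.
We also fix a point $(Q_0,K_0,V_0)\in U$ at which every set of at most $d$ rows of $Q_0$, or of $K_0$, is linearly independent.
For a function $f$ on $U$, let $\nabla f$ be its gradient at this point, let $\nabla_Qf,\nabla_Kf\in\R^{Nd}$ be the parts belonging to $Q$ and $K$, and let
\begin{equation*}
H(f)=\frac{\partial^2f}{\partial Q\,\partial K}(Q_0,K_0,V_0)\in\R^{Nd\times Nd}.
\end{equation*}
For $C\in\R^{N\times N}$, the combination of scores $s_C=\sum_{i,j}C[i,j]\,(QK^T)[i,j]$ satisfies
\begin{equation}\label{eq:derivatives}
H(s_C)=C\otimes I_d,\qquad\nabla_Qs_C=CK_0,\qquad\nabla_Ks_C=C^TQ_0,
\end{equation}
where we identify $\R^{N\times d}$ with $\R^{Nd}$.

\subsection{I/O Complexity and Decompression}

In the matrix compression problem of \cite{SY24}, Alice knows the input and sends a message from which Bob recovers some scores.
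We leave Alice's computation free and charge Bob for his.

\begin{definition}[Decoder]
Let $J\subseteq[N]^2$.
A \emph{decoder} for $J$ of \emph{length} $m$ and \emph{cost} $w$ consists of analytic functions $z_1,\dots,z_m$ on $U$, called the message, and a sequence of operations, $w$ of them nonlinear, that starts from the message and produces $(QK^T)[i,j]$ on $U$ for all $(i,j)\in J$.
An \emph{assisted} decoder may also use the input entries, which do not count towards its length.
\end{definition}

An \emph{epoch} is an interval of consecutive instructions.
It is a decoder for the scores it writes: the message consists of the words in the cache at its start and the words it loads.
If we omit the loaded input entries from the message, it is an assisted decoder.

\begin{lemma}\label{lem:epochs}
Let $0<\eps\le1$, $M\le\eps^2N^2/18$ and $B=\lceil8M/\eps\rceil$.
Suppose at most $(1-\eps)N^2$ of the loads are designated.
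Then there are at least $\eps^2N^2/(36M)$ disjoint epochs, each of which writes $B$ distinct scores to the cache and makes at most $B-2M$ designated loads.
\end{lemma}

\begin{proof}
For each score, mark the first instruction that writes it.
Distinct scores are distinct functions, so $N^2$ instructions are marked.
Note that $B\le9M/\eps\le\eps N^2/2$.
We can therefore cut out $\lfloor N^2/B\rfloor\ge(1-\eps/2)N^2/B$ disjoint epochs with $B$ marks each.
As $B-2M\ge(1-\eps/4)B$, the number of them with more than $B-2M$ designated loads is at most
\begin{equation*}
\frac{(1-\eps)N^2}{(1-\eps/4)B}\le\Big(1-\frac{3\eps}4\Big)\frac{N^2}B .
\end{equation*}
At least $\eps N^2/(4B)\ge\eps^2N^2/(36M)$ epochs remain.
\end{proof}

\subsection{Matrix Decompression Lower Bounds}

The next lemma says that each word of the message saves Bob at most one bilinear form.

\begin{lemma}\label{lem:decoder}
Suppose $J$ has an assisted decoder of length $m$ and cost $w$.
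Then there is a space $\cC$ of $N\times N$ matrices supported on $J$ with
\begin{equation*}
\dim\cC\ge|J|-m\qquad\text{and}\qquad\rk(\cC\otimes I_d)\le2w .
\end{equation*}
If the decoder is not assisted, then moreover $CK_0=0$ and $C^TQ_0=0$ for all $C\in\cC$.
\end{lemma}

\begin{proof}
Consider an operation $f=\varphi(g_1,g_2)$; with fewer arguments the sums below have fewer terms.
Let $\varphi_p$ and $\varphi_{pq}$ be the partial derivatives of $\varphi$ at the values its arguments take at $(Q_0,K_0,V_0)$.
The chain rule gives $\nabla f=\sum_p\varphi_p\nabla g_p$ and
\begin{equation}\label{eq:chain}
H(f)=\sum_{p}\varphi_pH(g_p)+\sum_{p}\nabla_Qg_p\Big(\sum_q\varphi_{pq}\nabla_Kg_q\Big)^{T}.
\end{equation}
The last sum has at most two terms.
Each has rank at most one, and both vanish if $\varphi$ is affine.
Let $\cX$ be the span of these terms over all operations of the decoder, so that $\rk(\cX)\le2w$.

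Assign a vector $c(f)\in\R^m$ to each word $f$ of the decoder.
The word $z_\ell$ gets the $\ell$-th unit vector, an input entry used as assistance gets $0$, and the result of an operation gets $\sum_p\varphi_p\,c(g_p)$.
Input entries have $H=0$, so induction using \eqref{eq:chain} shows that every word satisfies
\begin{equation}\label{eq:invariant}
H(f)-\sum_{\ell=1}^mc(f)[\ell]\,H(z_\ell)\in\cX .
\end{equation}
For each $(i,j)\in J$ choose a word $f_{ij}$ equal to that score.
Let $\cC$ consist of the matrices $C$ supported on $J$ with $\sum_{(i,j)\in J}C[i,j]\,c(f_{ij})=0$.
These are $m$ linear conditions, so $\dim\cC\ge|J|-m$.
For $C\in\cC$, summing \eqref{eq:invariant} with weights $C[i,j]$ cancels the message and leaves $C\otimes I_d=H(s_C)\in\cX$.

Without assistance, the same induction gives $\nabla f=\sum_\ell c(f)[\ell]\,\nabla z_\ell$.
Hence $\nabla s_C=0$ for $C\in\cC$, and \eqref{eq:derivatives} gives the last claim.
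\end{proof}

The algorithm controls both $J$ and $\cC$.
The set $J$ need not contain a large block, and $\cC$ need not contain any individual score.
Nevertheless, $\cC$ projects onto a full matrix space of nearly the same dimension.

\begin{lemma}\label{lem:rectangle}
Let $\cC\subseteq\R^{h\times h}$ have dimension $\beta\ge1$.
There are integers $a,b\le h$ and matrices $X\in\R^{a\times h}$, $Y\in\R^{h\times b}$ such that $X\cC Y=\R^{a\times b}$ and
\begin{equation*}
\frac{\beta}{2+2\ln(2h^2/\beta)}\le ab\le\beta .
\end{equation*}
In particular, $\rk(a,d,b)\le\rk(\cC\otimes I_d)$ for every $d$.
\end{lemma}

\begin{proof}
Put $\cC_0=\cC$.
While $\cC_{i-1}\ne0$, choose a row vector $x_i$ that maximizes $r_i=\dim(x_i\cC_{i-1})$, and let $\cC_i=\{C\in\cC_{i-1}:x_iC=0\}$.
Then $r_i\ge1$ and $\dim\cC_i=\dim\cC_{i-1}-r_i$.
The earlier vectors annihilate $\cC_{i-1}$ and $x_i$ does not, so the $x_i$ are linearly independent and there are at most $h$ steps.
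Since the spaces shrink, $h\ge r_1\ge r_2\ge\cdots$, and $\sum_ir_i=\beta$.

Choose $a$ to maximize $ar_a$ and let $b=r_a$.
Then $ab\le r_1+\dots+r_a\le\beta$.
The terms $r_i$ with $i\le\beta/(2h)$ sum to at most $\beta/2$, and every term satisfies $r_i\le ab/i$.
Therefore
\begin{equation*}
\frac\beta2\le ab\sum_{\beta/(2h)<i\le h}\frac1i\le ab\Big(1+\ln\frac{2h^2}\beta\Big).
\end{equation*}

For each $i\le a$, the space $x_i\cC_{i-1}$ has dimension at least $b$.
So $x_i\cC_{i-1}Y=\R^{1\times b}$ for all $Y$ outside a proper algebraic subset of $\R^{h\times b}$.
Choose one $Y$ that works for all $i\le a$, and let $X$ have rows $x_1,\dots,x_a$.
As $C$ ranges over $\cC_{i-1}$, the first $i-1$ rows of $XCY$ vanish and its $i$-th row takes every value.
Such matrices, for $i=1,\dots,a$, span $\R^{a\times b}$.
The last claim follows from \eqref{eq:rankrules}, because $(X\otimes I_d)(C\otimes I_d)(Y\otimes I_d)=XCY\otimes I_d$.
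\end{proof}

Taking tensor powers removes the logarithmic loss and lets us make the rectangle square.

\begin{lemma}\label{lem:rank}
If $\cC\subseteq\R^{N\times N}$ has dimension at least $M\ge2$, then $\rk(\cC\otimes I_d)\ge M\,\tau(d,M)$.
\end{lemma}

\begin{proof}
We may assume that $\dim\cC=M$.
Let $r=\rk(\cC\otimes I_d)$.
The space $\cC^{\otimes k}\subseteq\R^{N^k\times N^k}$ has dimension $M^k$.
Up to a permutation of rows and columns, $\cC^{\otimes k}\otimes I_{d^k}$ equals $(\cC\otimes I_d)^{\otimes k}$, so its rank is at most $r^k$.
Lemma~\ref{lem:rectangle} gives $a,b$ such that $\rk(a,d^k,b)\le r^k$ and $n=ab$ satisfies
\begin{equation*}
\frac{M^k}{2+2\ln(2N^{2k})}\le n\le M^k .
\end{equation*}
For large $k$ we have $n\ge2$.
Also $d^{2k}=M^{\gamma k}\ge n^\gamma$.
By \eqref{eq:recursion}, \eqref{eq:rankrules} and symmetry,
\begin{equation*}
n^{\omega(\gamma)}\le\rk(n,d^{2k},n)\le\rk(a,d^k,b)\,\rk(b,d^k,a)\le r^{2k}.
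\end{equation*}
Taking $2k$-th roots and letting $k\to\infty$ gives $r\ge M^{\omega(\gamma)/2}=M\,\tau(d,M)$.
\end{proof}

These lemmas give the main theorem.

\mainLB

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the execution of Lemma~\ref{lem:generic} and designate every load of a word that is not an input entry.
Each epoch given by Lemma~\ref{lem:epochs} is an assisted decoder for a set of $B$ scores, of length at most $M+(B-2M)=B-M$.
If its cost is $w$, Lemma~\ref{lem:decoder} gives a space $\cC$ of dimension at least $M$ with $\rk(\cC\otimes I_d)\le2w$.
By Lemma~\ref{lem:rank}, $w\ge M\,\tau(d,M)/2$.
There are at least $\eps^2N^2/(36M)$ such epochs, and they are disjoint.
\end{proof}

The proof does not use that all the scores are computed.
For any fixed set of $E$ scores, the theorem holds with $E$ in place of $N^2$ throughout.
This covers causal and sparse masks, and also several heads computed together.
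Randomization does not help either, since Lemma~\ref{lem:generic} needs only one correct execution within the stated costs for each input.

\subsection{Large Cache: \texorpdfstring{$M=\Omega(d^2)$}{M = Omega(d\^{}2)}}

\threshold

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We have $N^2\ge M^2/d^2\ge72M$, so Theorem~\ref{thm:main} applies with $\eps=1/2$.
The algorithm of Theorem~\ref{thm:flash} makes at most $36N^2d^2/M\le N^2/2$ I/Os.
As $d\to\infty$ we have $\gamma\to2/\mu$, and so $\tau(d,M)=d^{e(\mu)+o(1)}$ by continuity of $\omega$.
This gives the optimal time.

By Theorem~\ref{thm:omega}, $e(2)=\omega(1)-2=1/4$, and $e(\mu)>0$ exactly when $2/\mu>1/2$.
For $\mu\le4$ the same theorem gives
\begin{equation*}
e(\mu)\le\frac\mu2\Big(1+\frac2\mu+\frac\mu8\Big)-\mu=\Big(1-\frac\mu4\Big)^2 .
\end{equation*}
The remaining inequality is \eqref{eq:explicit}.
\end{proof}

Equality $e(\mu)=(1-\mu/4)^2$ holds wherever the bound in Theorem~\ref{thm:omega}(ii) is attained.
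Tightness of the rectangular exponents is the subject of \cite{VW26}, from which we have used only part (iii).

To avoid tensor powers, and with them any reference to exponents, we must show that the rectangle of Lemma~\ref{lem:rectangle} essentially fits in the cache.
The first order conditions of Lemma~\ref{lem:decoder} provide this.

\tileLB

\begin{proof}[Proof of Theorem~\ref{thm:tile}]
For the upper bound, run Algorithm~\ref{alg:flash} with a tile that attains $\rho(d,M)$.
Evaluate optimal bilinear algorithms one product at a time, adding each product to the outputs that use it.
This needs three extra cells.
Lines~\ref{line:scores} and~\ref{line:values} then use $2\rk(a,d,b)+ab\le3\rk(a,d,b)$ nonlinear operations, for a total of at most $12N^2\rho(d,M)+Nd$.

For the lower bound, designate all loads.
Each epoch given by Lemma~\ref{lem:epochs} is now a decoder without assistance, of length at most $B-M$, for a set $J$ of $B$ scores.
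Let $w$ be its cost, and let $\cC$ be an $M$-dimensional subspace of the space given by Lemma~\ref{lem:decoder}.

Since $CK_0=0$, a nonzero row of any $C\in\cC$ is a linear dependency among the rows of $K_0$.
It therefore has more than $d$ nonzero entries.
At most $h=\lfloor B/d\rfloor\le9M/(\eps d)$ rows contain that many positions of $J$, and every $C\in\cC$ vanishes outside these rows.
The same holds for columns, using $C^TQ_0=0$.
So we may regard $\cC$ as a subspace of $\R^{h\times h}$, and Lemma~\ref{lem:rectangle} gives $a,b\le h$ with
\begin{equation*}
\rk(a,d,b)\le2w,\qquad\frac{M}{2+2\ln\big(162M/(\eps d)^2\big)}\le ab\le M .
\end{equation*}

Let $\kappa=288/\eps$, $a'=\lceil a/\kappa\rceil$ and $b'=\lceil b/\kappa\rceil$.
We claim that $(a',b')$ is a tile.
Either $a'=1$ or $a'\le2a/\kappa$, and in both cases $a'd\le M/16$.
Likewise $b'd\le M/16$.
If $a'$ or $b'$ equals $1$, it follows that $a'b'\le M/16$; otherwise $a'b'\le4M/\kappa^2\le M/16$.
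Hence
\begin{equation*}
2w\ge\rk(a',d,b')\ge\rho(d,M)\,\frac{ab}{\kappa^2}=\Omega_\eps\Big(\frac{M\rho(d,M)}{\log(M/d^2)}\Big).
\end{equation*}
Summing over the epochs completes the proof.
\end{proof}

\subsection{Small Cache: \texorpdfstring{$M=o(d^2)$}{M = o(d\^{}2)}}

With a small cache, \cite{SY24} already shows that $\Omega(N^2)$ I/Os are needed.
Theorem~\ref{thm:main} remains informative because it does not count loads of input entries.
Say that an algorithm uses \emph{space $M$} if its cache has size $M$ and it loads nothing but input entries.
This is the usual setting of read-only input and write-only output.

\begin{theorem}\label{thm:space}
Fix $\mu>0$, and let $M=\lceil d^\mu\rceil\le N^2/18$ and $d\to\infty$.
The least number of nonlinear operations needed to multiply an $N\times d$ matrix by a $d\times N$ matrix in space $M$ is $N^2d^{e(\mu)+o(1)}$.
\end{theorem}

\begin{proof}
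The lower bound is Theorem~\ref{thm:main} with $\eps=1$.
For the upper bound, let $s=\lfloor\sqrt M/2\rfloor$ and compute one $s\times s$ block of the output at a time with an optimal bilinear algorithm.
For each product, form its two factors by scanning the input, multiply them, and add the result to the $s^2$ accumulators with the required coefficients.
This takes $s^2+O(1)\le M$ cells.
Since $d=s^{2/\mu+o(1)}$, the number of multiplications is
\begin{equation*}
\lceil N/s\rceil^2\,\rk(s,d,s)\le N^2s^{\omega(2/\mu)-2+o(1)}=N^2d^{e(\mu)+o(1)} .\qedhere
\end{equation*}
\end{proof}

As $\omega(\gamma)\ge1+\gamma$, we always have $\tau(d,M)\ge d/\sqrt M$.
For $d=N$, Theorem~\ref{thm:main} thus recovers the classical bound $\Omega(N^3/\sqrt M)$ while counting only nonlinear operations.
By \eqref{eq:explicit} it also gives $\Omega(N^{11/4}/M^{1/4})$.
At $M=N^{3/2}$, for example, this is $N^{19/8}$, whereas the classical bound and the rank bound both give $N^{9/4}$.

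\section{Conclusion}

For algorithms that compute the scores, we have determined the tradeoff between time and I/O for long sequences and large caches, up to lower order factors in time and constant factors in I/O.
There are two operating points.
One has the I/O complexity of FlashAttention and the running time of cache-sized matrix products.
The other has almost quadratic time and $O(N^2)$ I/Os.
Just as $M=\Theta(d^2)$ is the cache size at which fewer than $N^2$ I/Os become possible, $M=d^{4\pm o(1)}$ is the size at which they stop costing time.

Our bounds concern exact real arithmetic, and they keep the assumption of \cite{SY24} that the scores are computed.
They do not cover word-RAM algorithms on inputs of bounded precision.
Whether decompressing a matrix product over a fixed finite field is as hard as matrix multiplication for Boolean circuits is a question we have not resolved.

\begin{thebibliography}{BDHLS12}
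\small

\bibitem[Abr91]{Abr91}
K.~Abrahamson.
Time-space tradeoffs for algebraic problems on general sequential machines.
\emph{J. Comput. Syst. Sci.}, 43(2), 1991.

\bibitem[ANV26]{ANV26}
J.~Alman, J.~Nogler, and V.~Vassilevska Williams.
Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications.
arXiv:2612.46974.

\bibitem[AV26]{AV26}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
arXiv:2610.06783.

\bibitem[BCS97]{BCS97}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[BD17]{BD17}
G.~Bilardi and L.~De~Stefani.
The I/O complexity of Strassen's matrix multiplication with recomputation.
In \emph{WADS}, 2017.

\bibitem[BDHLS12]{BDHLS12}
G.~Ballard, J.~Demmel, O.~Holtz, B.~Lipshitz, and O.~Schwartz.
Graph expansion analysis for communication costs of fast rectangular matrix multiplication.
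In \emph{MedAlg}, 2012.

\bibitem[BDHS12]{BDHS12}
G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz.
Graph expansion and communication costs of fast matrix multiplication.
\emph{J. ACM}, 59(6), 2012.

\bibitem[Dao23]{Dao23}
T.~Dao.
FlashAttention-2: Faster attention with better parallelism and work partitioning.
arXiv:2307.08691.

\bibitem[DFE$^+$22]{DFERR22}
T.~Dao, D.~Y. Fu, S.~Ermon, A.~Rudra, and C.~R\'e.
FlashAttention: Fast and memory-efficient exact attention with IO-awareness.
In \emph{NeurIPS}, 2022.

\bibitem[GCL26]{GCL26}
A.~Givans, M.~Crawshaw, and M.~Liu.
FlashBoB: I/O-efficient exact backward-over-backward for softmax attention.
arXiv:2609.24089.

\bibitem[Gri76]{Gri76}
D.~Yu. Grigoriev.
An application of separability and independence notions for proving lower bounds of circuit complexity.
\emph{Zap. Nauchn. Sem. LOMI}, 60, 1976.

\bibitem[HK81]{HK81}
J.-W. Hong and H.~T. Kung.
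I/O complexity: The red-blue pebble game.
In \emph{STOC}, 1981.

\bibitem[Lee26]{Lee26}
K.~Lee.
Optimal bilinear complexity for thin rectangular matrix multiplication.
arXiv:2612.07975.

\bibitem[LLS$^+$24]{LLS24}
X.~Li, Y.~Liang, Z.~Shi, Z.~Song, S.~Yue, and J.~Zhang.
On fine-grained I/O complexity of attention backward passes.
arXiv:2410.09397.

\bibitem[Ope26a]{Ope26a}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, October 2, 2026.

\bibitem[Ope26b]{Ope26b}
OpenAI.
The matrix multiplication exponent is nine fourths.
Preprint, November 24, 2026.

\bibitem[PS14]{PS14}
R.~Pagh and F.~Silvestri.
The input/output complexity of triangle enumeration.
In \emph{PODS}, 2014.

\bibitem[PSZ26]{PSZ26}
P.~A. Papp, A.~Sobczyk, and A.~Zouzias.
Approaching I/O-optimality for approximate attention.
arXiv:2605.23751.

\bibitem[Sch81]{Sch81}
A.~Sch\"onhage.
Partial and total matrix multiplication.
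\emph{SIAM J. Comput.}, 10(3), 1981.

\bibitem[Str73]{Str73}
V.~Strassen.
Vermeidung von Divisionen.
\emph{J. Reine Angew. Math.}, 264, 1973.

\bibitem[SXYY26]{SXYY26}
B.~Saha, Y.~Xu, C.~Ye, and H.~Yu.
On the computational hardness of transformers.
arXiv:2603.11332.

\bibitem[SY24]{SY24}
B.~Saha and C.~Ye.
The I/O complexity of attention, or how optimal is Flash Attention?
arXiv:2402.07443.

\bibitem[Uzn26]{Uzn26}
P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494.

\bibitem[VSP$^+$17]{Vas17}
A.~Vaswani et al.
Attention is all you need.
In \emph{NeurIPS}, 2017.

\bibitem[VW26]{VW26}
V.~Vassilevska Williams.
The exponents for rectangular matrix multiplication are also tight.
Manuscript, 2026. \url{https://people.csail.mit.edu/virgi/rectangularmultopt.pdf}.

\end{thebibliography}

\end{document}
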